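# Quantum channel coding with maximally entangled states: The cost of flattening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost in one-shot entanglement-assisted channel coding when the shared state must be maximally entangled, of arbitrarily large dimension. Over all quantum channels with input dimension at most $d$ and all message sizes, the largest factor by which the success probability drops is $(1+o(1))\log d/\log\log d$. The same holds when the benchmark is the non-signaling value. At constant error, and with a constant slack in the error, the worst-case loss in the logarithm of the message size is $\log\log d\pm O(1)$. In particular, there are channels that carry any prescribed number of bits without error given a suitable entangled state, yet are arbitrarily close to useless in a single use given any number of EPR pairs. For an explicit qutrit channel used $n$ times, the restriction lowers the third-order term by exactly $\frac12\log n$. For measurement channels, the success probability drops by at most a constant factor.

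## 1 Introduction

### 1.1 Motivation

The entanglement-assisted capacity of a quantum channel is achieved with EPR pairs [1]. The one-shot theory is built on other states. Both the meta-converse [2] and the position-based codes that approach it [3, 4] use the purification of an optimized input state $\rho$, whose spectrum is in general far from flat.

Oufkir and Berta [5], extending the algorithmic approach of Barman and Fawzi [6], round non-signaling (NS) codes to entanglement-assisted (EA) codes. For measurement channels they share purifications of $\rho$ and keep a fraction $1-1/e$ of the success probability. For general channels $\mathcal N_{A\to B}$ they first flatten $\rho$, following Li and Yao [7], by treating its $v$ eigenspaces separately. The resulting code uses only maximally entangled (ME) states and shared randomness. For $\log|A|\ge e^2$, their Proposition 16 therefore gives

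$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M)\ \ge\ \frac{\operatorname{Succ}^{\rm NS}(\mathcal N,M,\rho)}{2v\log\big(2vMe^v|A|^v|B|\big)}\tag{1}
$$

for $M$ messages, in the notation of Section 2.1. Even with the spectrum rounded to $v=O(\log|A|)$ values, this guarantee loses a factor of order $\log^3|A|+\log|A|\log(M|B|)$.

The loss has no effect on the strong converse exponent, and so flattening appears there as a step in a proof. It also has an operational meaning, because it replaces a state tailored to the channel by a standard resource. This leads to two questions.

> *Is a dimension-dependent loss unavoidable for codes that use maximally entangled states?*
>
> *If so, how large is it?*

To our knowledge these questions have not been studied. Datta and Hsieh [8] bound the one-shot capacity with maximally entangled assistance in terms of smooth entropies, but do not determine its gap to general assistance. The recent expansion of Fang and Song [9] for memoryless channels allows arbitrary shared states, and in general has a remainder $O(\log n)$. The effect we find is of exactly that order.

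For other tasks the answer varies. Maximally entangled states are suboptimal for channel simulation [10], for Bell inequalities [11] and for quantum XOR games [12]. In communication complexity over noiseless channels, they are optimal up to a constant factor in the communication [13]. The obstruction identified in [10] is entanglement spread: local operations cannot turn EPR pairs into a superposition of different amounts of entanglement. It is also what drives our examples.

### 1.2 Overview of findings

**Success probability.** Our main result gives the worst-case loss, including its leading constant. It applies equally to entanglement assistance, non-signaling assistance and the meta-converse (MC).

**Theorem 1.** *For each $\mathrm X\in\{\mathrm{EA},\mathrm{NS},\mathrm{MC}\}$, as $d\to\infty$,*

$$
\sup_{\mathcal N:\,|A|\le d}\ \sup_{M\ge1}\ \frac{\operatorname{Succ}^{\rm X}(\mathcal N,M)}{\operatorname{Succ}^{\rm ME}(\mathcal N,M)}=(1+o(1))\,\frac{\log d}{\log\log d}.
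$$

*This remains true if one also requires $|B|\le d$.*

In terms of the number $v$ of distinct eigenvalues, we replace the denominator of (1) by $(1+\sqrt v)^2$, and show that no function of $v$ smaller than $v$ can take its place. For $n$ uses of a fixed channel, Theorem 1 bounds the loss by $O(n/\log n)$. The corresponding bound in [5] is a polynomial in $n$ whose degree grows with $|A|$.

The $\log\log d$ arises as follows. Rounding the spectrum of $\rho$ to about $\log_Td$ values costs a factor $T$, and pinching then costs a factor $\log_Td$. We arrange for the square roots of these two costs to add, so that $T$ can be taken almost as large as $\log d$.

**Number of messages.** Let $M^{\rm X}_\varepsilon(\mathcal N)$ be the largest $M$ with $\operatorname{Succ}^{\rm X}(\mathcal N,M)\ge1-\varepsilon$. When the error is fixed and the message size varies, the worst-case factor is of order $\log d$.

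**Theorem 2.**

*(i) For every channel with input dimension $d\ge2$ and all $0\le\varepsilon<\varepsilon+\delta<1$,*

$$
\log M^{\rm ME}_{\varepsilon+\delta}(\mathcal N)\ \ge\ \log M^{\rm EA}_{\varepsilon}(\mathcal N)-\log\log d-\log(128/\delta^3).
$$

*(ii) For every $\delta\in(0,1)$ there is an integer $D$ with the following property. For every integer $v\ge2$, some channel $\mathcal N$ with input dimension less than $D^v$ has a zero-error EA code for $v$ messages, while*

$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M)\le\frac1M+\delta\qquad\text{for all }M\ge1 .
$$

Guessing already achieves $1/M$. In (ii) we have $\log v\ge\log\log|A|-\log\log D$, so the term $\log\log d$ in (i) is optimal up to an additive constant depending on the error parameters.

The channels in both theorems absorb a string of qudits and emit a maximally mixed string of complementary length, coherently in the length. The converse comes from counting eigenvalues of the receiver's state. It holds for all encoders and decoders, uniformly in the dimension of the shared state.

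**Memoryless channels.** The loss persists over many uses of one small channel. Let $\mathcal Q$ be the qutrit channel whose Kraus operators, in a basis $|\emptyset\rangle,|0\rangle,|1\rangle$, are

$$
\tfrac1{\sqrt2}|i\rangle\langle\emptyset|+|\emptyset\rangle\langle i|,\qquad i\in\{0,1\}.
$$

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$,*

$$
\log M^{\rm EA}_\varepsilon(\mathcal Q^{\otimes n})=n\log4+O(1),\qquad
\log M^{\rm ME}_\varepsilon(\mathcal Q^{\otimes n})=n\log4-\tfrac12\log n+O(1).
$$

*Moreover, $\operatorname{Succ}^{\rm EA}(\mathcal Q^{\otimes n},4^n)=1$, whereas $\operatorname{Succ}^{\rm ME}(\mathcal Q^{\otimes n},4^n)=O(\log n/\sqrt n)$.*

**Quantum-classical setting.** An unbounded loss in success probability requires a quantum output.

**Proposition 4.** *For every quantum-classical channel $\mathcal N$ and every $M\ge1$,*

$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M)\ge\tfrac1{18}\operatorname{Succ}^{\rm MC}(\mathcal N,M).
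$$

### 1.3 Notation

Hilbert spaces are finite dimensional, logarithms are natural, and $[M]=\{1,\dots,M\}$. Identity operators and identity maps are often omitted. For $R\simeq A$, let $|w\rangle=\sum_i|i\rangle_R|i\rangle_A$. The Choi matrix of $\mathcal N_{A\to B}$ is $J=\mathcal N(|w\rangle\langle w|)$.

We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For Hermitian $X$, let $X_+$ be its positive part and $\#(X>s)$ the number of its eigenvalues above $s$, counted with multiplicity. Thus $\operatorname{Tr}X_+=\int_0^\infty\#(X>s)\,ds$.

If $X\succeq0$ is supported on the sum of $u$ mutually orthogonal projectors $P_k$, the pinching inequality [14] states that $X\preceq u\sum_kP_kXP_k$.

## 2 Coding with maximally entangled states

### 2.1 Codes and relaxations

An EA code for $M$ messages consists of a state $\psi_{H'H}$ shared by Alice and Bob, encoding channels $\mathcal E_m:H'\to A$, and operators $\Xi_m\succeq0$ on $BH$ with $\sum_m\Xi_m\preceq\mathbb I$. Its success probability is

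$$
\frac1M\sum_{m=1}^M\operatorname{Tr}\big[\Xi_m\,\mathcal N(\mathcal E_m(\psi))\big].
$$

The supremum over all codes is $\operatorname{Succ}^{\rm EA}(\mathcal N,M)$. The supremum over codes in which $\psi$ is maximally entangled, of any finite dimension, is $\operatorname{Succ}^{\rm ME}(\mathcal N,M)$.

By linearity, shared randomness does not increase $\operatorname{Succ}^{\rm ME}$, even if it selects the dimension. Allowing only EPR pairs does not decrease it: local projective measurements turn $k$ pairs into a maximally entangled state of dimension $N$, except with probability less than $N2^{-k}$.

For a state $\rho_R$, define

$$
\operatorname{Succ}^{\rm MC}(\mathcal N,M,\rho)=\max\Big\{\operatorname{Tr}[\Lambda J]\ \Big|\ 0\preceq\Lambda_{RB}\preceq\rho\otimes\mathbb I_B,\ \ \Lambda_B\preceq\tfrac1M\mathbb I_B\Big\}.\tag{2}
$$

The quantity $\operatorname{Succ}^{\rm NS}(\mathcal N,M,\rho)$ is defined in the same way with $\Lambda_B=\mathbb I_B/M$. Omitting $\rho$ means maximizing over it. By [2, 15] (see also [5, Section 2]),

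$$
\operatorname{Succ}^{\rm ME}\le\operatorname{Succ}^{\rm EA}\le\operatorname{Succ}^{\rm NS}\le\operatorname{Succ}^{\rm MC}.\tag{3}
$$

### 2.2 Sequential decoding with weak measurements

To isolate the cost of flattening, we need a decoder whose own loss is independent of the dimension. We use position-based coding [3] with a sequential decoder [16], as in [5, Section 3], but we weaken the early measurements.

**Lemma 5.** *Let $\Theta_{SA}$ be a state, let $\mu>0$, and let $0\preceq O_{SB}\preceq\mathbb I$ satisfy $\operatorname{Tr}_S[\Theta_SO]\preceq\mu\mathbb I_B$. For every $M$, there is a code with shared state $\Theta^{\otimes M}$ whose success probability is at least*

$$
\frac{\operatorname{Tr}[O\,\mathcal N(\Theta)]}{1+M\mu}.
$$

*Proof.* We first pad the test, as in [5, Proposition 8]. Put

$$
\tilde O=\frac{O+\mathbb I_S\otimes(\mu\mathbb I_B-\operatorname{Tr}_S[\Theta_SO])}{1+\mu},\qquad\tilde\mu=\frac\mu{1+\mu}.
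$$

Then $O/(1+\mu)\preceq\tilde O\preceq\mathbb I$ and $\operatorname{Tr}_S[\Theta_S\tilde O]=\tilde\mu\mathbb I_B$. For $m\in[M]$, set

$$
h=\frac1{1+(M-1)\tilde\mu},\qquad y_m=1-(m-1)\tilde\mu h,\qquad s_m=\frac h{y_m}.
$$

The numbers $y_m$ decrease linearly from $1$ to $h$. Hence $0<s_m\le1$, and $y_{m+1}=y_m(1-s_m\tilde\mu)$ for $m<M$. The scheme is as follows.

- **Shared entanglement.** The parties share $\bigotimes_{l=1}^M\Theta_{S_lA_l}$, with Bob holding $S_1\cdots S_M$.
- **Encoding and transmission.** To send $m$, Alice feeds $A_m$ into the channel. Bob then holds $\mathcal N(\Theta)_{S_mB}\otimes\bigotimes_{l\ne m}\Theta_{S_l}$.
- **Decoding.** Let $F_l=\mathbb I-s_l\tilde O_{S_lB}$ and $G_m=F_{m-1}\cdots F_1$, with $G_1=\mathbb I$. Bob uses $\Xi_m=G_m^\dagger(\mathbb I-F_m^2)G_m$. These operators are positive, and their sum telescopes to $\mathbb I-G_{M+1}^\dagger G_{M+1}\preceq\mathbb I$.

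**Analysis of the scheme.** Let $\mathbb E_m$ be the unital completely positive map that averages each $S_l$, $l\ne m$, in the state $\Theta_S$. Each $S_l$ with $l<m$ occurs in exactly one factor of $G_m$, and the average of that factor is the scalar $1-s_l\tilde\mu$. Therefore $\mathbb E_m[G_m]=y_m\mathbb I$, whether or not the factors commute.

We have $\mathbb I-F_m^2\succeq s_m(2-s_m)\tilde O_{S_mB}$. The Kadison–Schwarz inequality $\mathbb E_m[Y^\dagger Y]\succeq\mathbb E_m[Y]^\dagger\mathbb E_m[Y]$, applied to $Y=\tilde O_{S_mB}^{1/2}G_m$, then gives

$$
\mathbb E_m[\Xi_m]\succeq s_m(2-s_m)y_m^2\,\tilde O_{S_mB}=h(2y_m-h)\,\tilde O_{S_mB}.
$$

The mean of the $y_m$ is $(1+h)/2$, so the success probability is at least $h\operatorname{Tr}[\tilde O\,\mathcal N(\Theta)]$. Finally, $h/(1+\mu)=1/(1+M\mu)$. ∎

**Corollary 6.** *Let $P_k$ be finitely many projectors on $R$, not necessarily mutually orthogonal. Let $q_k\ge0$ and $Z=\sum_kq_k\operatorname{Tr}P_k>0$. Suppose that $0\preceq O_k\preceq P_k\otimes\mathbb I_B$ and $\sum_kq_k\operatorname{Tr}_RO_k\preceq\mu\mathbb I_B$, where $\mu>0$. Then*

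$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M)\ge\frac{\sum_kq_k\operatorname{Tr}[O_kJ]}{Z+M\mu}.
$$

*Proof.* Let $S$ consist of $R$ and a classical flag. Apply Lemma 5, with parameter $\mu/Z$, to

$$
\Theta=\frac1Z\sum_kq_k|k\rangle\langle k|\otimes P_k|w\rangle\langle w|P_k,\qquad O=\sum_k|k\rangle\langle k|\otimes O_k .
$$

Conditioned on the flags, which we treat as shared randomness, $\Theta^{\otimes M}$ is maximally entangled on its local supports. ∎

## 3 Approximation algorithms in the quantum-classical setting

Here we decompose $\rho$ into nested projectors, which preserves some coherence between its eigenspaces. The comparison with (2) uses Cuculescu's stopping-time projectors [17] and a matrix form of Arveson's distance formula [18], recalled in Appendix A.

*Proof of Proposition 4.* Write $J=\sum_yJ_y\otimes|y\rangle\langle y|$. Let $(\rho,\Lambda)$ be optimal in (2) and put $\Lambda_y=\langle y|\Lambda|y\rangle$. Then $0\preceq\Lambda_y\preceq\rho$ and $\operatorname{Tr}\Lambda_y\le1/M$, and the optimal value is $\sum_y\operatorname{Tr}[\Lambda_yJ_y]$.

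Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\rho$, and let $P_k$ project onto the first $k$ eigenvectors. With $\lambda_{d+1}=0$ and $q_k=\lambda_k-\lambda_{k+1}$, we have $\rho=\sum_kq_kP_k$. Define

$$
f_y=\max\Big\{\sum_kq_k\operatorname{Tr}[O_{k,y}J_y]\ \Big|\ 0\preceq O_{k,y}\preceq P_k,\ \ \sum_kq_k\operatorname{Tr}O_{k,y}\le\tfrac1M\Big\}.
$$

Corollary 6, with $O_k=\sum_yO_{k,y}\otimes|y\rangle\langle y|$, $Z=1$ and $\mu=1/M$, gives $\operatorname{Succ}^{\rm ME}(\mathcal N,M)\ge\frac12\sum_yf_y$. It remains to prove $\operatorname{Tr}[\Lambda_yJ_y]\le9f_y$.

Fix $y$, and put $W=J_y^{1/2}$ and $G_k=WP_kW$. The operators $G_k$ increase with $k$, and $G_k$ has the same eigenvalues as $P_kJ_yP_k$. The trace constraint defining $f_y$ is strictly feasible. Lagrange duality therefore gives a $z\ge0$ with

$$
f_y=\frac zM+I,\qquad I=\sum_kq_k\operatorname{Tr}(G_k-z)_+ .
$$

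Set $Q_0=\mathbb I$ and $Q_k=Q_{k-1}-E_k$, where $E_k$ is the spectral projector of $Q_{k-1}G_kQ_{k-1}$ for the interval $(3z,\infty)$. The projectors $Q_k$ decrease, and $\|Q_kWP_k\|^2=\|Q_kG_kQ_k\|\le3z$. Moreover,

$$
a_k:=\operatorname{Tr}[(\mathbb I-Q_k)G_k]\ge\sum_{j\le k}\operatorname{Tr}[E_jG_j]\ge3z\operatorname{Tr}[\mathbb I-Q_k].
$$

It follows that $\operatorname{Tr}(G_k-z)_+\ge a_k-z\operatorname{Tr}[\mathbb I-Q_k]\ge\frac23a_k$.

By Lemma 11, we can write $W=X+Y$ with $\|X\|^2\le3z$ and $Q_kYP_k=0$ for all $k$. Then

$$
\|YP_k\|_2=\|(\mathbb I-Q_k)(W-X)P_k\|_2\le\sqrt{a_k}+\sqrt{3z\operatorname{Tr}[\mathbb I-Q_k]}\le2\sqrt{a_k}.
$$

Hence $\operatorname{Tr}[Y\Lambda_yY^\dagger]\le\operatorname{Tr}[Y\rho Y^\dagger]\le4\sum_kq_ka_k\le6I$. The triangle and Cauchy–Schwarz inequalities give

$$
\sqrt{\operatorname{Tr}[\Lambda_yJ_y]}\le\|X\Lambda_y^{1/2}\|_2+\|Y\Lambda_y^{1/2}\|_2\le\sqrt{3z/M}+\sqrt{6I}\le3\sqrt{f_y}.\qquad∎
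$$

## 4 Approximation algorithms in the quantum setting

For general channels we pinch the test and then amplify it with an operator monotone function. This trades the loss in detection probability against the size of the test, and we optimize the trade.

**Proposition 7.** *Let $\rho_R$ be a state, and let $\bar\rho\succeq\rho$ have $u$ distinct nonzero eigenvalues. For every channel $\mathcal N$ and all $M,M'\ge1$,*

$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M')\ge\frac{\operatorname{Succ}^{\rm MC}(\mathcal N,M,\rho)}{\big(\sqrt{\operatorname{Tr}\bar\rho}+\sqrt{uM'/M}\big)^2}.
$$

The choice $\bar\rho=\rho$ and $M'=M$ gives (1) with denominator $(1+\sqrt v)^2$, with no assumption on $|A|$.

*Proof.* Write the spectral decomposition as $\bar\rho=\sum_{k=1}^uq_kP_k$. Put $Z=\operatorname{Tr}\bar\rho$ and $\mathcal P(\cdot)=\sum_kP_k(\cdot)P_k$. Let $\Lambda$ be optimal in (2). Since $\Lambda\preceq\bar\rho\otimes\mathbb I$, the operator $O=\bar\rho^{-1/2}\Lambda\bar\rho^{-1/2}$, with inverses taken on the support, satisfies $0\preceq O\preceq\mathbb I$.

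For $\gamma>0$, let $f(x)=\gamma x/(1+\gamma x)$ and $O'=f(u\mathcal P(O))$. This operator is block diagonal, so $O'=\sum_kO_k$ with $0\preceq O_k\preceq P_k\otimes\mathbb I$. The pinching inequality and the operator monotonicity of $f$ give

$$
\frac\gamma{1+\gamma}\,O\preceq f(O)\preceq O'\preceq\gamma u\,\mathcal P(O).
$$

Conjugating by $\bar\rho^{1/2}$, we obtain

$$
\frac\gamma{1+\gamma}\,\Lambda\preceq\sum_kq_kO_k\preceq\gamma u\,\mathcal P(\Lambda).
$$

Since $\operatorname{Tr}_R\mathcal P(\Lambda)=\Lambda_B\preceq\mathbb I/M$, Corollary 6 applies with $\mu=\gamma u/M$. Writing $a=uM'/M$, it yields

$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M')\ge\frac{\operatorname{Tr}[\Lambda J]}{(1+1/\gamma)(Z+\gamma a)}.
$$

At $\gamma=\sqrt{Z/a}$ the denominator equals $(\sqrt Z+\sqrt a)^2$. ∎

**Corollary 8.** *For every channel with input dimension at most $d$, all $M,M'\ge1$ and every real $T>1$,*

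$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M')\ge\frac{\operatorname{Succ}^{\rm MC}(\mathcal N,M)}{\Big(\sqrt T+\sqrt{(1+\log_Td)\,M'/M}\Big)^2}.
$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of an optimal $\rho$. Group the indices into the blocks $\{i:T^j\le i<T^{j+1}\}$, $j\ge0$. At most $1+\log_Td$ blocks are nonempty. Define $\bar\rho$ by raising each eigenvalue to the largest one in its block. The block containing $i$ begins at an index greater than $i/T$, so

$$
\operatorname{Tr}\bar\rho\le\sum_{i=1}^{|A|}\lambda_{\lceil i/T\rceil}\le\int_0^{|A|}\lambda_{\lceil x/T\rceil}\,dx\le T.
$$

Now apply Proposition 7. ∎

## 5 Optimality of the approximation

### 5.1 Ladder channels

Fix integers $v\ge2$, $K\ge1$ and $D\ge2$. The input and the output are qudit strings of variable length:

$$
A=\bigoplus_{j=0}^{v-1}A_j,\qquad B=\bigoplus_{\ell=0}^{K+v-2}B_\ell,\qquad A_j=(\mathbb C^D)^{\otimes j},\qquad B_\ell=(\mathbb C^D)^{\otimes\ell}.
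$$

Write $|\Phi_j\rangle$ for $j$ maximally entangled pairs of qudits, regarded as a state of two strings of length $j$. These vectors are orthonormal as $j$ varies.

For $L\in\{v-1,\dots,K+v-2\}$, let $E=E_1\cdots E_L$ consist of $L$ qudits, and define $V_L:A\to B\otimes E$ by

$$
V_L|x\rangle=|x\rangle_{E_1\cdots E_j}\otimes|\Phi_{L-j}\rangle_{E_{j+1}\cdots E_L\,:\,B_{L-j}},\qquad|x\rangle\in A_j .
$$

Different input lengths produce different output lengths, so $V_L$ is an isometry. The *ladder channel* is

$$
\mathcal L_{v,K,D}(\cdot)=\frac1K\sum_L\operatorname{Tr}_E\big[V_L(\cdot)V_L^\dagger\big].
$$

Its restriction to each $A_j$ is a constant channel. Coherent combinations of constant channels are known to transmit information [19]. Our construction ties that coherence to the length of the input. The random offset $L$ hides the length itself from Bob when $K\gg v$.

Let $\Pi_\ell$ project onto $B_\ell$. The definition gives

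$$
\Pi_\ell\,\mathcal L_{v,K,D}(X)\,\Pi_\ell=\frac{D^{-\ell}}K\operatorname{Tr}[C_\ell X]\;\Pi_\ell,\tag{4}
$$

where $C_\ell$ projects onto the sum of those $A_j$ for which $j+\ell$ is an allowed value of $L$.

**Proposition 9.**

*(i) The channel $\mathcal L_{v,K,D}$ has a zero-error EA code for $v$ messages. Moreover, $\operatorname{Succ}^{\rm NS}(\mathcal L_{v,K,D},v,\rho)=1$ for a state $\rho$ with $v$ distinct eigenvalues.*

*(ii) For $K=1$, we have $\operatorname{Succ}^{\rm EA}(\mathcal L_{v,1,D},v^2)=1$.*

*Proof.* (i) Decompose $R=\bigoplus_jR_j$ in the same way as $A$, with projectors $P_j$.

- **Shared entanglement.** The parties share $v^{-1/2}\sum_j|\Phi_j\rangle_{R_jA_j}=\rho^{1/2}|w\rangle$, where $\rho=\sum_jP_j/(vD^j)$.
- **Encoding and transmission.** To send $m\in\{0,\dots,v-1\}$, Alice multiplies $A_j$ by $e^{2\pi imj/v}$ and transmits $A$.
- **Decoding.** Bob concatenates his two strings and records the length of the first. This is the isometry $U$ that maps $R_j\otimes B_\ell$ onto $|j\rangle\otimes(\mathbb C^D)^{\otimes(j+\ell)}$ inside $\mathbb C^v\otimes\bigoplus_b(\mathbb C^D)^{\otimes b}$. He then measures $\mathbb C^v$ in the Fourier basis $|f_m\rangle=v^{-1/2}\sum_je^{2\pi imj/v}|j\rangle$.

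For each $L$, the state of Bob and the environment after $U$ is $|f_m\rangle\otimes|\Phi_L\rangle$. The code therefore makes no error.

For the second claim, let $O=U^\dagger(|f_0\rangle\langle f_0|\otimes\mathbb I)U$ and $\Lambda=\rho^{1/2}O\rho^{1/2}$. Since $P_jOP_j=P_j\otimes\mathbb I_B/v$, we have $\Lambda_B=\mathbb I_B/v$. The calculation above gives $\operatorname{Tr}[\Lambda J]=1$.

(ii) We simulate a noiseless channel on $\mathbb C^v$, using an embezzling state [20] of the kind introduced in [21]. For $N\ge v$ and $0\le j<v$, let

$$
|\chi_j\rangle=\frac1{\sqrt N}\sum_{a=v}^{v+N-1}|\Phi_{a-j}\rangle .
$$

The parties share $|\chi_0\rangle$.

Alice applies the isometry that takes $|j\rangle\in\mathbb C^v$ and her string of length $a$ to two strings: the first $a-j$ qudits, which she keeps, and the last $j$, which she transmits.

Bob holds a string of length $a$ and receives one of length $\ell=v-1-j$. He applies the isometry that writes $|v-1-\ell\rangle$ into a register, concatenates the two strings, and splits off the last $v-1$ qudits. These qudits are in the state $|\Phi_{v-1}\rangle$ with the environment.

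The overall effect is

$$
|j\rangle_{\rm Alice}|\chi_0\rangle\ \longmapsto\ |j\rangle_{\rm Bob}|\chi_j\rangle|\Phi_{v-1}\rangle,\qquad\langle\chi_0|\chi_j\rangle=1-j/N .
$$

Superdense coding through this simulation sends $v^2$ messages with success probability at least $(1-v/N)^2$. Let $N\to\infty$. ∎

### 5.2 A converse for maximally entangled states

By (4), the diagonal blocks of Bob's state are bounded by geometrically decreasing multiples of his initial marginal. The pinching inequality would then bound the whole state at a cost equal to the number of blocks. When the marginal is flat, a cost of about $\log_Dr$ suffices, up to a remainder whose trace is about $(\log_Dr)/r$.

**Proposition 10.** *Let $B=\bigoplus_\ell B_\ell$, where $\ell$ ranges over a finite set of integers, with projectors $\Pi_\ell$. Suppose that, for some $c>0$ and $D>1$, the channel $\mathcal N_{A\to B}$ satisfies*

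$$
\Pi_\ell\,\mathcal N(\xi_{AH})\,\Pi_\ell\preceq cD^{-\ell}\,\Pi_\ell\otimes\xi_H\tag{5}
$$

*for all $\ell$, all systems $H$ and all states $\xi_{AH}$. Put $\Gamma=c\sum_\ell D^{-\ell}|B_\ell|$. Then, for every $M\ge1$ and every real $r\ge1$,*

$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M)\le\nu\left(\frac\Gamma M+\frac1r\right),\qquad\nu=1+\frac{2+\log r}{\log D}.\tag{6}
$$

The proof uses only that Bob's marginal is maximally mixed. The bound therefore also covers mixed shared states with this property.

*Proof.* Fix a code. No encoder changes Bob's marginal $\mathbb I_H/|H|$. Regard each $\Pi_\ell$ as a projector on $BH$, and put

$$
t_\ell=\frac{cD^{-\ell}}{|H|},\qquad\tau=\sum_\ell t_\ell\Pi_\ell .
$$

Then $\operatorname{Tr}\tau=\Gamma$. For every message, Bob's state $\omega$ satisfies $\Pi_\ell\omega\Pi_\ell\preceq t_\ell\Pi_\ell$. We claim that

$$
\operatorname{Tr}(\omega-\nu\tau)_+\le\nu/r.\tag{7}
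$$

This implies (6), because the states $\omega_m$ for the different messages then obey

$$
\sum_m\operatorname{Tr}[\Xi_m\omega_m]\le\nu\operatorname{Tr}\tau+\sum_m\operatorname{Tr}(\omega_m-\nu\tau)_+\le\nu\Gamma+\frac{M\nu}r .
$$

**A scalar estimate.** For every $a>0$,

$$
\sum_\ell\frac{\min\{t_\ell,ra\}}{t_\ell+a}\le\nu.\tag{8}
$$

Indeed, the term with index $\ell$ is at most $g(\log(t_\ell/a))$, where $g(y)=\min\{e^y,1,re^{-y}\}$. The arguments lie on an arithmetic progression with step $\log D$. For $0<s<1$, the set $\{g>s\}$ is an interval. If its length is $b(s)$, it contains at most $1+b(s)/\log D$ of the arguments. Integrating over $s$ and using $\int_0^1b(s)\,ds=\int g=2+\log r$ proves (8).

**Counting eigenvalues.** Fix $a>0$. Let $P=\sum_{\ell:\,t_\ell>ra}\Pi_\ell$, and let $Q$ be the spectral projector of $\omega$ for $(ra,\infty)$. The kernel of $QP$ has codimension at most $\#(\omega>ra)$.

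Take $x$ in this kernel and put $x_\ell=\Pi_\ell x$. Since $QPx=0$,

$$
\|\omega^{1/2}Px\|\le\sqrt{ra}\,\|Px\|\le\sum_{\ell:\,t_\ell>ra}\sqrt{ra}\,\|x_\ell\| .
$$

For the remaining blocks we use $\|\omega^{1/2}x_\ell\|\le\sqrt{t_\ell}\,\|x_\ell\|$. The triangle inequality, followed by Cauchy–Schwarz and (8), gives

$$
\langle x,\omega x\rangle\le\Big(\sum_\ell\sqrt{\min\{t_\ell,ra\}}\,\|x_\ell\|\Big)^2\le\nu\sum_\ell(t_\ell+a)\|x_\ell\|^2 .
$$

Thus $\langle x,(\omega-\nu\tau)x\rangle\le\nu a\|x\|^2$ throughout the kernel of $QP$. By the min–max principle,

$$
\#(\omega-\nu\tau>\nu a)\le\#(\omega>ra).
$$

Integrating over $a>0$ gives $\frac1\nu\operatorname{Tr}(\omega-\nu\tau)_+\le\frac1r\operatorname{Tr}\omega$, which is (7). ∎

By (4), the ladder channel $\mathcal L_{v,K,D}$ satisfies (5) with

$$
c=\frac1K,\qquad\Gamma=1+\frac{v-1}K.\tag{9}
$$

### 5.3 Matching the bounds

*Proof of Theorem 1.* For the upper bound, apply Corollary 8 with $M'=M$ and $T=\log d/(\log\log d)^2$, which exceeds $1$ for large $d$. Then

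$$
1+\log_Td=(1+o(1))\frac{\log d}{\log\log d},\qquad T=o\Big(\frac{\log d}{\log\log d}\Big).
$$

This bounds the ratio for MC, and by (3) also for NS and EA.

For the lower bound, let $v=\lfloor\log_2(d+1)\rfloor$. The channel $\mathcal L_{v,1,2}$ has $|A|=|B|=2^v-1\le d$. By Proposition 9(ii), its EA success probability for $v^2$ messages is $1$. By (9) we have $\Gamma=v$, so Proposition 10 with $r=v\log v$ gives

$$
\operatorname{Succ}^{\rm ME}(\mathcal L_{v,1,2},v^2)\le\Big(1+\frac{2+\log(v\log v)}{\log2}\Big)\frac1v\Big(1+\frac1{\log v}\Big)=(1+o(1))\frac{\log\log d}{\log d}.
$$

The last step uses $v\log2=\log d+O(1)$. By (3), the same example works for NS and MC. ∎

*Proof of Theorem 2.* (i) Let $M=M^{\rm EA}_\varepsilon(\mathcal N)$ and $x=\delta^3M/(64\log d)$. We must show that $M^{\rm ME}_{\varepsilon+\delta}(\mathcal N)\ge x/2$. This is trivial for $x<1$.

Otherwise take $M'=\lfloor x\rfloor\ge x/2$ and $T=(1+\delta/4)^2$. Since $\log T\ge2\delta/5$ and $d\ge2$, we have $1+\log_Td\le4\log d/\delta$. The denominator in Corollary 8 is then at most $(1+\delta/2)^2$. Hence

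$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M')\ge(1-\delta)(1-\varepsilon)\ge1-\varepsilon-\delta .
$$

(ii) Put $\eta=\delta/5$ and $r=1/\eta$. Choose $D$ so that $(2+\log r)/\log D\le\eta$. This choice depends only on $\delta$. Take $\mathcal N=\mathcal L_{v,K,D}$ with $K=\lceil v/\eta\rceil$. Its input dimension is less than $D^v$, and Proposition 9(i) supplies the zero-error code. By (6) and (9),

$$
\operatorname{Succ}^{\rm ME}(\mathcal N,M)\le(1+\eta)\Big(\frac{1+\eta}M+\eta\Big)\le\frac1M+\delta.\qquad∎
$$

Taking $M=v$ and $\delta\to0$ in this example shows, by Proposition 9(i), that the denominator of (1) cannot be replaced by a function of $v$ smaller than $v$. The factor $(1+\sqrt v)^2$ from Proposition 7 is thus asymptotically optimal.

### 5.4 Application: the third-order term of a qutrit channel

*Proof of Theorem 3.* The channel $\mathcal Q$ is $\mathcal L_{2,1,2}$, with $|\emptyset\rangle$ the empty string. Its $n$-fold input and output spaces split into blocks $A_s$ and $B_s$ of dimension $2^{|s|}$. Here $s\in\{0,1\}^n$ lists the string lengths and $|s|$ is its Hamming weight. Let $\Pi_s$ project onto $B_s$. The $n$-fold tensor product of (4) shows that every output $\omega=\mathcal Q^{\otimes n}(\xi_{A^nH})$ satisfies

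$$
\Pi_s\omega\Pi_s\preceq2^{-|s|}\,\Pi_s\otimes\xi_H.\tag{10}
$$

**General entanglement.** Running the code of Proposition 9(ii) in parallel gives $\operatorname{Succ}^{\rm EA}(\mathcal Q^{\otimes n},4^n)=1$. Conversely, (10) and the pinching inequality give

$$
\omega\preceq2^n\sum_s2^{-|s|}\,\Pi_s\otimes\xi_H .
$$

The right-hand side has trace $4^n$ and does not depend on the message. Every code therefore succeeds with probability at most $4^n/M$, and

$$
4^n\le M^{\rm EA}_\varepsilon(\mathcal Q^{\otimes n})\le\frac{4^n}{1-\varepsilon}.
$$

**Converse for maximally entangled states.** Group the blocks $B_s$ by their weight $\ell=|s|$. Each group has at most $c=\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ members. Pinching within a group and using (10) yields (5) with this $c$ and with $D=2$. Here

$$
\Gamma=c\sum_\ell\binom n\ell=c\,2^n\le\frac{4^n}{\sqrt n}.
$$

Choose $r$, depending only on $\varepsilon$, so that $\nu/r\le(1-\varepsilon)/2$. Then (6) gives

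$$
M^{\rm ME}_\varepsilon(\mathcal Q^{\otimes n})\le\frac{2\nu}{1-\varepsilon}\cdot\frac{4^n}{\sqrt n}.
$$

Taking instead $M=4^n$ and $r=\sqrt n$ gives the bound $O(\log n/\sqrt n)$.

**Achievability with maximally entangled states.** The parties share $n$ EPR pairs and, for each $0\le k\le n$, a maximally entangled state of dimension $\binom nk$. The product of these states is maximally entangled.

Part of the message selects $k$. Alice uses the input subspace

$$
\bigoplus_{|s|=k}A_s\simeq\mathbb C^{\binom nk}\otimes(\mathbb C^2)^{\otimes k}
$$

and places her halves of the first $k$ EPR pairs in the second factor. The channel maps the block $s$ to the output block with the complementary pattern. Bob can thus learn $k$ by measuring the output weight, which causes no disturbance.

Controlled coherently on $s$, he then interleaves his $k$ stored qubits with the $n-k$ received qubits. This leaves those $n$ qubits and the environment in the state $|\Phi_n\rangle$, independently of $s$. The register $\mathbb C^{\binom nk}$ is therefore transmitted noiselessly. Superdense coding gives a zero-error code with

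$$
\sum_{k=0}^n\binom nk^2=\binom{2n}n\ge\frac{4^n}{2\sqrt n}
$$

messages, which matches the converse up to a constant factor. ∎

## 6 Conclusion

Every rounding scheme for general quantum channels that produces maximally entangled states must lose a dimension-dependent factor. The optimal worst-case factor in success probability is $(1+o(1))\log d/\log\log d$, and it is attained by a code built directly from a solution of the meta-converse. The same effect makes the third-order term of a qutrit channel depend on the type of shared entanglement.

Two questions remain open. For a fixed memoryless channel, Theorem 2 bounds the loss in $\log M$ by $\log n+O(1)$ when a constant slack in the error is allowed, while Theorem 3 exhibits a loss of $\frac12\log n$. We do not know whether the coefficient $\frac12$ can be exceeded. We also do not know the best constant in Proposition 4.

## Appendix A: Triangular matrix completion

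The following is a standard form of Arveson's distance formula [18]. We derive it from Parrott's theorem [22]: if the first column and the second row of a $2\times2$ block operator each have norm at most $c$, then the upper right block can be chosen so that the whole operator has norm at most $c$.

**Lemma 11.** *Let $P_1\preceq\dots\preceq P_d$ and $Q_1\succeq\dots\succeq Q_d$ be projectors. If $\|Q_kWP_k\|\le c$ for all $k$, then there is an operator $X$ with $\|X\|\le c$ and $Q_kXP_k=Q_kWP_k$ for all $k$.*

*Proof.* We construct operators $X_k=X_kP_k$ of norm at most $c$ that satisfy the first $k$ constraints. Start with $X_1=Q_1WP_1$.

Given $X_k$, split the rows according to $(\mathbb I-Q_{k+1},\,Q_{k+1})$ and the columns according to $(P_k,\,P_{k+1}-P_k)$. Prescribe $X_k$ as the first column and $Q_{k+1}WP_{k+1}$ as the second row. They agree on their common block, because

$$
Q_{k+1}X_kP_k=Q_{k+1}Q_kX_kP_k=Q_{k+1}WP_k .
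$$

Parrott's theorem completes them to an operator $X_{k+1}$ of norm at most $c$. It satisfies the new constraint by construction, and the earlier ones because $X_{k+1}P_k=X_k$. Take $X=X_d$. ∎
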